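# The Cost of a Split in Stochastic Optimization Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic optimization forest chooses each split by the cost of the decisions it leads to. Exact scoring re-optimizes for every candidate, which Kallus and Mao (2023) avoid by extrapolating from one solve at the parent node. We determine how much optimization a good split requires. We consider $n$ observations, $p$ features, a compact convex feasible set in the unit ball of $\mathbb R^d$, and convex 1-Lipschitz costs with smoothness $L\in[1,\infty]$. Costs are accessed only through an exact solver, and each call is charged the number of observations it involves. Up to logarithmic factors, an $\epsilon$-optimal split takes $p/\epsilon$ calls and total work $p\epsilon^{-2}\min\{L,\sqrt d,1/\epsilon,n\epsilon\}$. The lower bound assumes that $n\ge1/\epsilon$, that $d$ is at least logarithmic in $p/\epsilon$, and that $1/\epsilon$ is at least polylogarithmic in $p/\epsilon$. It covers all randomized methods, even those that seek only a fixed fraction of the best gain, and it persists under the regularity conditions of the perturbation analysis. A recursive algorithm attains it using no Hessians and no assumption on the size of the region being split.

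## 1. Introduction

This paper concerns the problem solved at every node of a stochastic optimization tree. The node holds observations $(X_i,Y_i)$, $i\in[n]$, with $X_i\in\mathbb R^p$. A decision $z\in\mathcal Z\subseteq\mathbb R^d$ costs $c_i(z)=c(z;Y_i)$ on observation $i$. Among the candidate splits $S=\{i:X_{ij}\le\theta\}$, we seek one with a large *gain*

$$
\Gamma(S)=V([n])-V(S)-V([n]\setminus S),\qquad V(S)=\min_{z\in\mathcal Z}\frac1n\sum_{i\in S}c_i(z). \tag{1}
$$

Let $\Gamma^*$ be the largest gain, and call $S$ *$\epsilon$-optimal* if $\Gamma(S)\ge\Gamma^*-\epsilon$. Maximizing $\Gamma$ is the same as minimizing the empirical oracle splitting criterion of Kallus and Mao (2023).

Evaluating (1) directly means solving about $2np$ optimization problems at each node. Kallus and Mao instead solve only the parent problem and approximate every gain by second-order perturbation analysis. For smooth unconstrained problems, their Theorems 2 and 3 bound the population error by $o(\mathcal D_0^2)$ as the diameter $\mathcal D_0$ of the region shrinks. This gives no guarantee for a fixed region, such as the root. Between one solve and $2np$ solves lies a wide range of possible methods, so we ask:

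> ***How much optimization does any method need in order to find a good split?***

We answer this up to logarithmic factors for convex Lipschitz costs accessed through a solver. Section 2 defines the model, in which a call may reweight the data and add any convex function to the objective, and is charged the number of observations it uses. The answer is

$$
\frac{p\Lambda}{\epsilon^2},\qquad \Lambda=\min\Big\{L,\ \sqrt d,\ \frac1\epsilon,\ n\epsilon\Big\}, \tag{2}
$$

where $L$ is the smoothness of the costs. Section 3 proves the lower bound, provided $n\ge1/\epsilon$ and neither $d$ nor $1/\epsilon$ is below a polylogarithmic threshold. It also shows that about $p/\epsilon$ separate calls are needed. Section 4 gives a matching algorithm, which makes about that many calls but keeps most of them small. In this model, then, re-optimization cannot be avoided, although the problems solved can be shrunk.

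Section 5 treats i.i.d. data at the statistical accuracy $\epsilon\approx n^{-1/2}$. There (2) amounts to $\min\{L,\sqrt d,\sqrt n\}$ full-size solves per feature. Section 6 discusses earlier work and Section 7 concludes. Proofs are in the appendix.

### 1.1. Running Examples

Two problems from Kallus and Mao (2023) illustrate our cost class, after rescaling.

**Example 1 (Multi-Item Newsvendor).** The cost is a sum of holding and backorder costs over $d$ products, and orders are nonnegative and subject to a capacity. The cost is convex and Lipschitz but not smooth.

**Example 2 (CVaR Portfolio Optimization).** The decision is a portfolio $\pi$ in the simplex and a scalar $\nu$, with cost $\alpha^{-1}(\nu-Y^\top\pi)_+-\nu$. If returns are bounded, $\nu$ can be confined to an interval, and the cost is again convex, Lipschitz and nonsmooth.

## 2. The Solver Model

All norms are Euclidean unless marked otherwise.

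**Assumption 1 (Convex Lipschitz Costs).** For a given $L\in[1,\infty]$:

1. $\mathcal Z$ is a nonempty compact convex subset of the unit ball of $\mathbb R^d$.
2. Each $c_i:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz.
3. If $L<\infty$, each $c_i$ has an $L$-Lipschitz gradient.

A method knows $\mathcal Z$, $L$ and all covariates. It learns about the costs only through calls of the following kind.

**Definition 1 (Solver Call).** A call specifies a nonempty $S\subseteq[n]$, weights $w_i\ge0$, and a closed proper convex function $\psi$ with bounded domain. It returns the minimizer $\bar z$ of least norm of

$$\psi(z)+\sum_{i\in S}w_ic_i(z).$$

It also returns the *germ* at $\bar z$ of each $c_i$, $i\in S$, meaning all information shared by every function that agrees with $c_i$ near $\bar z$. The *work* of the call is $|S|$.

Germs include values, subdifferentials and all derivatives that exist, so they also determine the optimal dual multipliers. Taking $\psi$ to be the indicator of $\mathcal Z$ gives the usual weighted sample average problem. Taking it to be the indicator of a point gives evaluation at that point, feasible or not. Linear tilts, proximal steps and extra constraints are all allowed.

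For twice differentiable costs, the approximate risk criterion of Kallus and Mao is computed from one call of work $n$. Exact scoring has work of order $pn^2$. So does their approximate solution criterion if it is evaluated directly, since it uses new points for each candidate.

Throughout, $\epsilon\in(0,1]$, $\Lambda$ is as in (2), and

$$\ell=\lceil\log_2(12p/\epsilon^2)\rceil\ge4.$$

The letters $c_0$ and $C$ denote positive absolute constants, which may change between statements.

## 3. The Lower Bound

We prove the lower bound for a weak goal. The method is promised that a useful split exists, and it only has to capture a fraction $\gamma$ of the best gain.

**Theorem 1 (Lower Bound).** *Fix $\gamma\in(0,1/2]$ and suppose that:*

1. *$n\ge1/\epsilon$;*
2. *$d\ge2\ell$;*
3. *$\epsilon\le10^{-6}\gamma\ell^{-6}$.*

*Consider a randomized method that makes at most $Q$ calls, of total work at most $W$. Suppose that on every instance satisfying Assumption 1 and $\Gamma^*\ge2\epsilon$, it returns with probability at least $2/3$ a split of gain at least $\gamma\Gamma^*$. Then*

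$$
W\ge c_0\gamma^3\ell^{-17}\,\frac{p\Lambda}{\epsilon^2},\qquad Q\ge c_0\gamma\ell^{-6}\,\frac p\epsilon,\qquad Q\ge2.
$$

With $\gamma=1/2$, the theorem covers every method that finds $\epsilon$-optimal splits. The three conditions hold, for example, when $p$ is polynomial in $1/\epsilon$, $\epsilon$ is small, $n\ge1/\epsilon$, and $d$ exceeds a suitable multiple of $\log(1/\epsilon)$. We have not optimized the powers of $\ell$.

### 3.1. The Hard Instances

We arrange for about $p/\epsilon$ candidate splits to pull the decision in different directions. A *gate* blocks each direction, and only one gate is open. Whether a gate is open is encoded in parities of signs scattered among the observations. A call can inspect only one gate, and a method must inspect a constant fraction of the observations there to learn a parity.

Set

$$
m=\Big\lfloor\frac{\gamma}{2\cdot10^5\,\ell^6\epsilon}\Big\rfloor\ge5,\qquad
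\kappa=\Big\lfloor\min\Big\{L,\sqrt{\tfrac d{2\ell}},m,n\epsilon\Big\}\Big\rfloor\ge1,
$$

$$
n_1=2\ell\kappa m,\quad \tau=\frac\gamma{8\ell^2},\quad K=25\kappa\ell,\quad \mu=\frac\tau{\ell K^2},\quad \Delta=\kappa^3\mu=\frac{\gamma\kappa}{5000\,\ell^5}.
$$

We build instances with $3n_1\le n$ observations. The proof of Theorem 1 pads them to size $n$.

**Decisions.** The variables are $u\in\mathbb R$, $y\in\mathbb R^\ell$, and $\xi=(\xi_{a,e})$ for $1\le a\le\kappa^2$ and $1\le e<\ell$. We also write $\xi_{a,0}=\xi_{a,\ell}=u$. Let

$$
z=\Big(\frac u2,\frac y{2\sqrt\ell},\frac\xi{2\kappa\sqrt\ell}\Big),\qquad
\mathcal Z=\{z:\ \tau\le u\le1,\ \|y\|_\infty\le u,\ \|\xi\|_\infty\le u\}.
$$

This set lies in the unit ball and uses at most $2\kappa^2\ell\le d$ coordinates. Any remaining coordinates are zero on $\mathcal Z$ and do not enter the costs.

**Gates.** Since $pm\le2^\ell$, we can fix distinct vectors $\sigma^{j,t}\in\{\pm1\}^\ell$ for $j\in[p]$ and $t\in[m]$. These are the gates. Write $D_\sigma=\ell u-\langle\sigma,y\rangle$. Gate $\sigma$ has $\kappa^2$ *chains*, indexed by $a$, each made of $\ell$ *links*

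$$
\chi_{\sigma,a,e}(z)=|\xi_{a,e}-s_{\sigma,a,e}\,\xi_{a,e-1}|-4D_\sigma,\qquad e\in[\ell],\quad s_{\sigma,a,e}\in\{\pm1\}.
$$

The gate is *open* if the signs along every chain multiply to $+1$. It is *closed* if they multiply to $-1$ along every chain.

**Observations.** There are $n_1$ *carriers*. The $\kappa^2\ell\le n_1$ links of each gate are assigned to distinct carriers, and a carrier may hold links of many gates. Define

$$
\beta(z)=2(\|\xi\|_\infty-u)_++4\sum_{q=1}^\ell(|y_q|-u)_++6(\tau-u)_+,
$$

which vanishes on $\mathcal Z$. Let $\phi_i$ be the maximum of $\beta$ and the links held by carrier $i$. Let

$$\tilde\phi_i(z)=\min_{z'}\Big\{\phi_i(z')+\frac{\|z'-z\|^2}{2\mu}\Big\}$$

be its Moreau envelope. The observations come in three groups of size $n_1$.

| Group | Cost | Value of each covariate |
|---|---|---|
| Carriers | $\kappa\mu\tilde\phi_i+(4\ell^2-1)\Delta u/n_1$ | $0$ |
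| Steerers, $\kappa m$ of each type $(q,\varsigma)\in[\ell]\times\{\pm1\}$ | $-4\ell\Delta\varsigma y_q/\kappa$ | in $\{1,\dots,2m\}$ |
| Anchors | $4\ell^2\Delta u/n_1$ | $2m+1$ |

The steerers' covariates are assigned separately for each feature $j$. For $\sigma=\sigma^{j,t}$ and each $q$, we give the value $2t-1$ to $\kappa$ steerers of type $(q,\sigma_q)$ and the value $2t$ to $\kappa$ steerers of type $(q,-\sigma_q)$. Let $S_\sigma=\{i:X_{ij}\le2t-1\}$ be the split associated with $\sigma$.

Only the signs and the assignment of links are unknown to the method.

**Proposition 1 (One Useful Split).** *These costs satisfy Assumption 1. If gate $\sigma$ is open and all others are closed, then $3n_1\Gamma(S_\sigma)>\Delta$, whereas $3n_1\Gamma(S)<\gamma\Delta$ for every other candidate $S$.*

Define the disjoint orthants $O_\sigma=\{z:\sigma_qy_q>0\text{ for all }q\}$.

**Proposition 2 (Locality).** *Let two instances differ only in the links of gate $\sigma$, which may be absent altogether. If a call returns a point outside $O_\sigma$ on one instance, it has the same answer on the other.*

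Proposition 2 is what handles a full solver. The returned point can depend on every observation in the call, but whether it lies in $O_\sigma$ does not depend on the state of gate $\sigma$.

Ignoring logarithms, the factor $\sqrt d$ arises as follows. To fit $d$ chain coordinates in the unit ball, each must have size $1/\sqrt d$, so a link changes a Lipschitz cost by about $1/\sqrt d$. To change a gain by $\epsilon$, a fraction $\epsilon\sqrt d$ of the observations must hold links of the gate. With $d$ links, we can therefore hide the gate among $\sqrt d/\epsilon$ observations, and there are $p/\epsilon$ gates.

### 3.2. Regularity Does Not Help

The constrained perturbation expansion of Kallus and Mao (2023, Theorem 4) assumes smoothness, a unique nondegenerate solution and strict complementarity. These conditions do not remove the difficulty.

**Proposition 3 (Regular Instances).** *Theorem 1 remains true if the method is only required to succeed when, in addition:*

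1. *$\mathcal Z$ is a polytope, and every $c_i$ is infinitely differentiable with positive definite Hessian;*
2. *the parent problem has a unique solution, at which the active constraint gradients are linearly independent and every active inequality has a positive multiplier.*

In particular, fix $p$ and $\gamma$ and take $d$ large enough. On regular instances, any criterion computed from one call can be made to capture less than a fraction $\gamma$ of the best gain. That gain stays bounded away from zero as $n$ grows.

## 4. A Matching Algorithm

Like the perturbation approach, our algorithm expands the objective around a problem it has already solved. It keeps the linear term exactly. In place of a Hessian, it keeps a random sample of the exact remainders.

### 4.1. Thinning a Solved Problem

Let $H=A_0+\sum_{i\in S}w_ic_i$, with $A_0$ affine and $w_i>0$. One call gives a minimizer $z_H$ of $H$ over $\mathcal Z$. By first-order optimality, we can choose $g_i\in\partial c_i(z_H)$ so that $z_H$ also minimizes over $\mathcal Z$ the affine function

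$$
A=A_0+\sum_{i\in S}w_ia_i,\qquad a_i(z)=c_i(z_H)+\langle g_i,z-z_H\rangle.
$$

The remainders $b_i=c_i-a_i$ are nonnegative, and $H=A+\sum_iw_ib_i$.

Given $\omega>0$, draw independent weights $\hat w_i$ as follows. If $w_i\ge\omega$, keep $\hat w_i=w_i$. Otherwise let $\hat w_i=\omega$ with probability $w_i/\omega$, and $\hat w_i=0$ with the remaining probability. Define

$$
\operatorname{Thin}(H,\omega)=A+\sum_i\hat w_ib_i=A_0+\sum_i(w_i-\hat w_i)a_i+\sum_i\hat w_ic_i.
$$

This function has the same form as $H$. On average it involves at most $\sum_iw_i/\omega$ observations. Write $\lambda=\min\{L,\sqrt d\}$.

**Proposition 4 (Thinning Preserves Nearby Optimal Values).** *Suppose Assumption 1 holds. Let $R:\mathbb R^d\to\mathbb R$ be a fixed convex function with $\max_{\mathcal Z}R-\min_{\mathcal Z}R\le h$, where $h>0$. Then $\hat H=\operatorname{Thin}(H,\omega)$ satisfies*

$$
\mathbb E\Big|\min_{\mathcal Z}(\hat H+R)-\min_{\mathcal Z}(H+R)\Big|\le24\sqrt{\lambda h\omega}+44\lambda\omega.
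$$

The perturbation $R$ may move the solution a long way and may change the active constraints. The bound depends only on how much it changes the objective.

**Examples 1 and 2, Cont'd (Thinning).** In both examples, each call is a linear program with auxiliary variables for the observations it involves. The $g_i$ are read from its dual solution. Thinning yields a smaller linear program of the same kind with a modified linear objective, so no density or Hessian has to be estimated.

### 4.2. Scanning All Thresholds

Suppose we hold $n'$ observations, sorted along one feature and normalized so that $c_i(0)=0$. For $t\in[0,1]$ let

$$
F_t=\int_0^tc_{\lceil n's\rceil}\,ds,\qquad v(t)=\min_{\mathcal Z}F_t.
$$

Then $v(k/n')$ is the optimal value of the first $k$ observations. Put $J=\lceil\log_2(24/\epsilon)\rceil$ and $N=C\lambda J^2/\epsilon^2$.

**Algorithm 1: Scan$(H,t,k)$.** Here $H$ stands in for $F_t$ at all thresholds in $[t,t+2^{-k})$. The initial invocation is Scan$(0,0,0)$.

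1. Minimize $H$ over $\mathcal Z$. No call is needed if $H$ is affine.
2. If $k=J$, record $\hat v(t)=\min_{\mathcal Z}H$ and return.
3. Set $\hat H=\operatorname{Thin}(H,2^k/N)$ and $t'=t+2^{-k-1}$.
4. Run Scan$(\hat H,t,k+1)$ and Scan$(\hat H+F_{t'}-F_t,\,t',k+1)$.

Each level of the recursion has twice as many problems as the last, and the bound on their expected size halves.

**Algorithm 2: Estimating all gains.**

1. If $n>\lceil C\ell/\epsilon^2\rceil$, replace the data by that many draws with replacement.
2. Evaluate each remaining $c_i(0)$ in one call and subtract it from $c_i$. This changes no gain.
3. For each feature, in increasing and in decreasing order, run Algorithm 1 independently $\lceil C\ell\rceil$ times. Take the median estimate at each grid point.
4. Estimate each value in (1) from the nearest grid point. Return the split with the largest estimated gain.

**Theorem 2 (Upper Bound).** *Suppose Assumption 1 holds. Algorithm 2, stopped if its work exceeds $C\ell^4p\Lambda/\epsilon^2$, makes at most $C\ell p/\epsilon$ calls. With probability at least $4/5$, it estimates the gains of all candidate splits to within $\epsilon/2$, and so returns an $\epsilon$-optimal split.*

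Under the conditions of Theorem 1, estimating every gain is therefore only a polylogarithmic factor harder than capturing one percent of the best gain.

## 5. Splitting to Statistical Accuracy

Now let the observations be i.i.d., with Assumption 1 holding almost surely, $c$ jointly measurable, and $c(0;Y)$ integrable. The *population gain* of a split is defined as in (1), with expectations replacing sample averages. It is the target of the oracle criterion of Kallus and Mao. Let $\epsilon_n=C\sqrt{\log(2pn)/n}$ for a sufficiently large $C$.

**Corollary 1 (Cost at Statistical Accuracy).** *Consider the task of returning, with probability at least $2/3$ and for every such distribution, a split whose population gain is within $\epsilon_n$ of the supremum.*

1. *If $\epsilon_n\le1$, Algorithm 2 does so with work at most $pn\min\{L,\sqrt d,\sqrt n\}$, times a polylogarithmic factor in $pn$.*
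2. *If $d\ge C\log(2pn)$ and $n\ge C\log^{13}(2pn)$, every method in the solver model needs this much work, up to a polylogarithmic factor in $pn$.*

For nonsmooth costs, the price per feature thus grows like $\sqrt d$ full-size solves until $d$ reaches about $n$. Beyond that point, plain re-optimization on a grid of about $\sqrt n$ thresholds is optimal up to logarithms.

## 6. Discussion

We first compare with work on split search and related computational problems, and then identify the sources of our techniques.

### 6.1. Split Search and Prefix Optimization

Bertsimas and Kallus (2020) suggested splitting on decision cost and noted its computational burden. Elmachtoub et al. (2020) re-optimize for each candidate when costs are linear. Athey et al. (2019) linearize estimating equations at the parent, and Kallus and Mao (2023) extend this type of approximation to decision costs and constraints. We know of no earlier lower bound on split selection for methods with solver access.

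Changepoint detection raises a similar difficulty. Qian et al. (2023) reuse models fitted on a fixed family of intervals. Kovács et al. (2024) evaluate only logarithmically many candidates by exploiting piecewise constant structure. Their guarantees rest on changepoint models, whereas Theorem 2 holds for arbitrary data satisfying Assumption 1.

The closest complexity result we know is that of Mavrothalassitis et al. (2024). They compute an approximate minimizer of every prefix average of smooth, strongly convex functions with $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradient evaluations. They also prove lower bounds for a restricted class of first-order methods. Those bounds concern producing all the minimizers, whereas a splitting rule outputs a single feature and threshold. Theorem 1 applies to that much smaller output and allows exact solves. Together with Theorem 2, it determines the joint dependence on dimension, smoothness and the number of features.

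### 6.2. Origins of the Techniques

Woodworth and Srebro (2016) distribute chains among the terms of a finite sum to prove lower bounds for proximal oracles. Smoothing a hard function while preserving locality goes back at least to Guzmán and Nemirovski (2015). Hiding information in cycles is familiar from streaming lower bounds (Verbin and Yu 2011). Our construction adds the gates, their realization as threshold splits, and the reduction from solver calls in Proposition 2.

Algorithm 1 combines tangent control variates (Johnson and Zhang 2013), multilevel sampling (Heinrich 2001) and offline divide and conquer (Eppstein 1994). Portnoy and Koenker (1997) also replace observations by linear terms, in quantile regression.

The smooth case of Proposition 4 uses the self-bounding property, as in Srebro et al. (2010). Carmon et al. (2023) exploit nonnegative tangent remainders to control empirical minimizers, and their bound has a term linear in $d$. We need only optimal values, and we obtain $\sqrt d$ through a Gibbs measure with a quadratic regularizer, a device also used by Gopi et al. (2022). The dimension-free argument in Lemma 2 follows Guigues et al. (2017).

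## 7. Concluding Remarks

For black-box convex Lipschitz costs, and under the conditions of Theorem 1, the work needed to choose a split is given by (2) up to logarithmic factors. One solve cannot guarantee a fixed fraction of the best gain. A hierarchy of small solves recovers the entire criterion at nearly the least possible work.

These results have limits. They concern one node, and they count observations passed to an exact solver, not running time. The lower bound uses dependent covariates and costs that the method cannot inspect directly. It does not rule out faster methods for explicit costs such as those in Examples 1 and 2, or for uniformly strongly convex costs. The logarithmic gap between our bounds is large, and we have not tested the algorithm empirically.

## Appendix A. Supplementary Lemmas

**Lemma 1 (Variance of a Nonnegative Function).** *Let $\pi$ have density proportional to $\exp(-U(z)-d\|z\|^2/2)$ on $\mathcal Z$, with respect to Lebesgue measure on its affine hull. Suppose $U$ is finite and convex. If $b\ge0$ is 2-Lipschitz, then $\operatorname{Var}_\pi b\le8d^{-1/2}\,\mathbb E_\pi b$.*

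*Proof.* The Brascamp–Lieb inequality (Brascamp and Lieb 1976) gives $\operatorname{Var}_\pi f\le d^{-1}\mathbb E_\pi\|\nabla f\|^2$ for every Lipschitz $f$. Let $a=2/\sqrt d$ and write $b=\min(b,a)+(b-a)_+$. Then

$$
\operatorname{Var}_\pi\min(b,a)\le a\,\mathbb E_\pi b,\qquad
\operatorname{Var}_\pi(b-a)_+\le\frac4d\,\pi(b>a)\le\frac{4\,\mathbb E_\pi b}{da}.
$$

Both bounds equal $2d^{-1/2}\mathbb E_\pi b$. Adding the two standard deviations proves the claim. ∎

**Lemma 2 (Sampling).** *Let $(X,f)$ be random, with $f$ convex and 1-Lipschitz and $f(0)=0$. Define $V(E)=\min_{z\in\mathcal Z}\mathbb E[f(z)\mathbb 1\{X\in E\}]$, and let $\hat V$ be its analogue for $r$ i.i.d. draws. With probability at least $0.99$,*

$$|\hat V(E)-V(E)|\le C\sqrt{\log(2pr)/r}$$

*simultaneously for $E=\mathbb R^p$, for all sets $E=\{x:x_j\le\theta\}$, and for their complements.*

*Proof.* Fix $E$, let $f_E=f\mathbb 1\{X\in E\}$, and let $z^*$ attain $V(E)$. Evaluating at $z^*$ gives $\mathbb E\hat V(E)\le V(E)$.

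Subdifferentiation commutes with expectation for these functions (Bertsekas 1973). So there is a random $g\in\partial f_E(z^*)$ with $\|g\|\le1$ and $\langle\mathbb Eg,z-z^*\rangle\ge0$ on $\mathcal Z$. Writing $\hat{\mathbb E}$ for the sample mean, convexity gives

$$\hat V(E)\ge\hat{\mathbb E}f_E(z^*)-2\|\hat{\mathbb E}g-\mathbb Eg\|.$$

Hence $\mathbb E\hat V(E)\ge V(E)-2/\sqrt r$. Changing one draw changes $\hat V(E)$ by at most $2/r$. McDiarmid's inequality therefore gives

$$\mathbb P\big(|\hat V(E)-V(E)|>2/\sqrt r+s\big)\le2e^{-rs^2/2}.$$

For each feature, its quantiles provide $O(r)$ open or closed half-lines, including the two trivial ones, that bracket every threshold set to within probability $1/r$. Take a union bound over these sets and their complements, using the last display for their values and Hoeffding's inequality for their empirical probabilities. Finally, if $E\subseteq E'$ then $|V(E)-V(E')|\le\mathbb P(X\in E'\setminus E)$, and likewise for $\hat V$. This extends the bound to all thresholds. ∎

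## Appendix B. Omitted Proofs

### B.1. Proofs for Section 3

We begin with two facts about the construction.

**Links are inactive away from their gate.** We claim that, everywhere in $\mathbb R^d$,

$$
\sigma_qy_q\le\tau/4\text{ for some }q\quad\Longrightarrow\quad\chi_{\sigma,a,e}\le\beta\text{ for all }a,e. \tag{3}
$$

Each $|\xi_{a,e}|$, including the endpoints $e=0$ and $e=\ell$, is at most $|u|+(\|\xi\|_\infty-u)_+$. Under the hypothesis,

$$-4D_\sigma\le\tau-4u+4\sum_{q'}(|y_{q'}|-u)_+.$$

Thus $\chi_{\sigma,a,e}-\beta\le2|u|+\tau-4u-6(\tau-u)_+$. The right side equals $-5\tau$ for $u<0$, equals $4u-5\tau$ for $0\le u\le\tau$, and equals $\tau-2u$ for $u>\tau$. It is negative in each case, which proves (3).

**The envelopes are close and local.** As functions of $z$, the variable $u$ is 2-Lipschitz, and each of $u,y_q,\xi_{a,e}$ is $2\kappa\sqrt\ell$-Lipschitz. A change in $z$ of norm one changes $y$ by at most $2\ell$ in $\|\cdot\|_1$. So $\beta$ and all links are Lipschitz with constant at most $4\kappa\sqrt\ell+16\ell+16\le K$.

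By the standard properties of Moreau envelopes, $\tilde\phi_i$ is convex and $K$-Lipschitz, has a $(1/\mu)$-Lipschitz gradient, and satisfies

$$
\max\Big\{0,\ \phi_i-\frac\tau{2\ell}\Big\}\le\tilde\phi_i\le\phi_i. \tag{4}
$$

Here we used $\phi_i\ge0$ and $\mu K^2/2=\tau/(2\ell)$. Moreover, the minimum defining $\tilde\phi_i(z)$ is attained within distance $\mu K$ of $z$. Over that distance, each of $u,y_q,\xi_{a,e}$ changes by at most $2\kappa\sqrt\ell\,\mu K\le\tau/100$.

**Proof of Proposition 1.** The function $\kappa\mu\tilde\phi_i$ has smoothness $\kappa\le L$ and Lipschitz constant $\kappa\mu K\le1/2$. Every linear term in the table has Lipschitz constant at most $8\ell^{3/2}\Delta/\kappa\le1/2$. So Assumption 1 holds.

We work with sums of costs, which multiplies all values and gains by $3n_1$. Let $\Phi=\kappa\mu\sum_i\tilde\phi_i\ge0$, summed over carriers. The steerers' costs sum to zero, so the parent objective is

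$$\Phi+(8\ell^2-1)\Delta u.$$

At $(u,y,\xi)=(\tau,0,0)$ we have $\Phi=0$, by (3) and (4). The parent value is therefore $P=(8\ell^2-1)\Delta\tau$, and $0<P<\gamma\Delta$.

Trivial splits have zero gain. For a split $\{i:X_{ij}\le2t\}$ with $0\le t\le m$, the steerers cancel within each child. Both child objectives are then nonnegative on $\mathcal Z$, so the gain is at most $P$.

The remaining candidates are the $S_\sigma$. Their left and right objectives are

$$
\Phi+4\ell\Delta D_\sigma-\Delta u\qquad\text{and}\qquad4\ell\Delta(\ell u+\langle\sigma,y\rangle). \tag{5}
$$

The right objective has minimum zero on $\mathcal Z$, attained at $y=-u\sigma$.

Suppose $\sigma$ is closed. Along each chain, the triangle inequality gives

$$
\sum_{e=1}^\ell|\xi_{a,e}-s_{\sigma,a,e}\xi_{a,e-1}|\ge\Big|\xi_{a,\ell}-\xi_{a,0}\prod_es_{\sigma,a,e}\Big|=2u
$$

on $\mathcal Z$. The links of this gate have distinct carriers, so (4) and $u\ge\tau$ give

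$$
\Phi\ge\kappa\mu\cdot\kappa^2\big(2u-4\ell D_\sigma-\tau/2\big)\ge\Delta u-4\ell\Delta D_\sigma.
$$

The left objective in (5) is thus nonnegative, and the gain is at most $P$.

Suppose instead that $\sigma$ is open. Take $u=1$, $y=\sigma$ and $\xi_{a,e}=\prod_{e'\le e}s_{\sigma,a,e'}$. This point is feasible, and all links of gate $\sigma$ vanish there. All other links are at most $\beta=0$ by (3). Hence $\Phi=0$, the left objective equals $-\Delta$, and the gain is at least $P+\Delta$. ∎

**Proof of Proposition 2.** By (3) and the locality of the envelopes, the two instances have identical costs on the open set

$$\{z:\sigma_qy_q<\tau/8\text{ for some }q\}.$$

This set contains the complement of $O_\sigma$. Suppose a call returns $\bar z\notin O_\sigma$ on the first instance. The two objectives agree near $\bar z$, so $\bar z$ is a local minimizer on the second instance, and hence a global one by convexity.

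The two solution sets also agree near $\bar z$. So $\bar z$ locally minimizes the norm over the second solution set. That set is convex, so $\bar z$ is its point of least norm. The germs at $\bar z$ agree as well. ∎

**Proof of Theorem 1.**

*Step 1: Padding.* Take $r=\lfloor n/(3n_1)\rfloor\ge1$ copies of each observation. Fill up to size $n$ with observations whose costs and covariates are zero. All gains are multiplied by $3n_1r/n\ge1/2$. By Proposition 1, an instance with one open gate $\sigma$ and all others closed has

$$\Gamma^*>\frac\Delta{6n_1}=\frac\gamma{60000\,\ell^6m}>2\epsilon,$$

and only $S_\sigma$ has gain at least $\gamma\Gamma^*$.

A call on the padded instance can be answered by at most one call on the original instance, with no more work, by adding up the weights of copies. So it suffices to study methods that identify the open gate on the original instance.

*Step 2: Random instances.* Under $\mathbb P_0$, the gates are independent and all closed. For each gate, the assignment of links to carriers is a uniformly random injection. The signs are independent of the assignment and uniform subject to the parity constraints. Define $\mathbb P_\sigma$ in the same way, except that gate $\sigma$ is open.

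Fix the method's random seed for now. *Cell* $(i,\sigma)$ contains the label $(a,e)$ and sign of the link of gate $\sigma$ held by carrier $i$, or a blank if there is none. A call that returns a point in $O_\sigma$ is said to *read* the cells $(i,\sigma)$ for all carriers $i$ in the call. Let $N_\sigma$ count the distinct cells of gate $\sigma$ that are read. Since the orthants are disjoint,

$$
\sum_\sigma N_\sigma\le W,\qquad\#\{\sigma:N_\sigma>0\}\le Q. \tag{6}
$$

*Step 3: Simulation.* Fix $\sigma$ and condition on all other gates. We claim that the run can be simulated by adaptively inspecting only the cells of gate $\sigma$ that it reads.

Given a call, first compute its answer with the links of gate $\sigma$ deleted. This requires no inspection. If the resulting point is outside $O_\sigma$, then it gives the true answer, by Proposition 2. If it is inside $O_\sigma$, the true point is also inside, again by Proposition 2. In that case the call reads the cells $(i,\sigma)$ of all its carriers. Those cells determine every cost in the call, and hence the answer. This proves the claim.

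*Step 4: Indistinguishability.* Let $E_\sigma$ be the event that $N_\sigma>n_1/2$ or the method outputs $S_\sigma$. By Step 3, given the other gates, $E_\sigma$ is determined by the first $n_1/2$ cells inspected, or by all inspected cells if there are fewer.

Under both $\mathbb P_0$ and $\mathbb P_\sigma$, the labels and blanks encountered form a sample without replacement, whichever new cells are chosen. Under both, the signs encountered are independent and uniform until the last link of some chain appears. We can therefore couple the two runs so that they agree on $E_\sigma$ unless $n_1/2$ draws contain an entire chain. A given chain is contained in these draws with probability at most $2^{-\ell}$. Since $\kappa\le1/\epsilon$,

$$
\mathbb P_\sigma(E_\sigma)\le\mathbb P_0(E_\sigma)+\kappa^22^{-\ell}\le\mathbb P_0(E_\sigma)+\tfrac1{12}.
$$

*Step 5: Counting.* By (6), at most $1+\min\{2W/n_1,Q\}$ of the events $E_\sigma$ occur in any run. Average over the $pm$ gates and over the seed. Since success under $\mathbb P_\sigma$ implies $E_\sigma$,

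$$
\frac23\le\frac1{12}+\frac{1+\min\{2W/n_1,Q\}}{pm}.
$$

As $pm\ge5$, it follows that $Q\ge pm/3>1$ and $W\ge pmn_1/6=\ell\kappa pm^2/3$. The definitions give $m\ge c_0\gamma\ell^{-6}/\epsilon$ and $\kappa\ge c_0\gamma\ell^{-6}\Lambda$, which completes the proof. ∎

**Proof of Proposition 3.** Let $\varrho_\zeta$ be a smooth probability density supported on the ball of radius $\zeta$. In the padded instances, replace each cost by

$$
\frac{c_i*\varrho_\zeta+\zeta\sqrt{1+\|z\|^2}}{1+\zeta}.
$$

These costs satisfy Assumption 1, are infinitely differentiable, and have positive definite Hessians. As $\zeta\to0$ they converge uniformly on $\mathcal Z$, so the strict inequalities on gains in Step 1 persist for small $\zeta$. Proposition 2 persists because its proof has a margin of $\tau/8$. The padding observations now have a known convex cost, which can be absorbed into $\psi$. The proof of Theorem 1 therefore applies.

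Let $z_0$ be the point with $(u,y,\xi)=(\tau,0,0)$. Near $z_0$, each $\tilde\phi_i$ equals the envelope of $6(\tau-u)_+$. The unperturbed parent objective is thus a continuously differentiable function of $u$ alone there, with positive derivative.

For small $\zeta$, the perturbed gradient at $z_0$ is still a positive multiple of the gradient of $u$. So $z_0$ is optimal, and it is the only solution by strict convexity. The only active inequality is $u\ge\tau$, and its multiplier is positive. Its gradient is linearly independent of the equalities that fix any unused coordinates. ∎

### B.2. Proofs for Section 4

**Proof of Proposition 4.** Write

$$M=A+R,\qquad B=\sum_iw_ib_i,\qquad G=M+B,\qquad\hat G=M+\sum_i\hat w_ib_i.$$

Thus $G=H+R$ and $\hat G=\hat H+R$. Shift $R$ so that $\min_{\mathcal Z}G=0$, attained at $z^*$, and let $\hat v=\min_{\mathcal Z}\hat G$. We must bound $\mathbb E|\hat v|=2\mathbb E\hat v_+-\mathbb E\hat v$.

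Each $b_i$ is convex, nonnegative, 2-Lipschitz, and at most 4 on $\mathcal Z$. Also $\mathbb E\hat w_i=w_i$ and $\operatorname{Var}\hat w_i\le\omega w_i$. Since $z_H$ minimizes $A$ and $A(z_H)=H(z_H)$, we have

$$
M\ge G(z_H)-h\ge-h\ \text{ on }\mathcal Z,\qquad B(z^*)=-M(z^*)\le h. \tag{7}
$$

*Step 1: Upward error.* The variable $\hat G(z^*)$ has mean zero and variance at most $4\omega B(z^*)\le4\omega h$. Since $\hat v\le\hat G(z^*)$,

$$
2\mathbb E\hat v_+\le\mathbb E|\hat G(z^*)|\le2\sqrt{\omega h}. \tag{8}
$$

*Step 2: Downward error in terms of $L$.* Suppose $L<\infty$. Linearizing at $z^*$ and using its optimality for $G$ gives

$$
\hat v\ge\hat G(z^*)-2\Big\|\sum_i(\hat w_i-w_i)\nabla b_i(z^*)\Big\|.
$$

A nonnegative function on $\mathbb R^d$ with $L$-Lipschitz gradient satisfies $\|\nabla b_i\|^2\le2Lb_i$. Together with (7), this yields

$$
-\mathbb E\hat v\le2\sqrt{2L\omega h}. \tag{9}
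$$

*Step 3: Downward error in terms of $d$.* Fix $\delta\in(0,1/2]$ and define

$$
\eta=\frac{\delta\sqrt d}{8\omega},\qquad \rho(z)=\frac{d\|z\|^2}{2\eta},\qquad \Psi(f)=-\frac1\eta\log\int_{\mathcal Z}e^{-\eta f}.
$$

The integral is over the affine hull of $\mathcal Z$, or is a point evaluation if $\mathcal Z$ is a singleton. The functional $\Psi$ is nondecreasing and concave, and $\Psi(f+a)=\Psi(f)+a$ for constants $a$.

For a finite convex $U$, let $\varphi(s)=\Psi(U+\rho+sb_i)-\Psi(U+\rho)$ for $s\ge0$. Under the Gibbs measure proportional to $e^{-\eta(U+\rho+sb_i)}$, we have $\varphi'=\mathbb Eb_i$ and $\varphi''=-\eta\operatorname{Var}b_i$. So $\varphi$ is nondecreasing and concave, and Lemma 1 gives

$$\varphi''(s)\ge-\frac\delta\omega\,\varphi'(s)\ge-\frac\delta\omega\,\varphi'(0).$$

Hence $\varphi(\omega)\ge(1-\delta)\omega\varphi'(0)$. If $w_i<\omega$, it follows that

$$
\mathbb E\varphi(\hat w_i)=\frac{w_i}\omega\varphi(\omega)\ge(1-\delta)w_i\varphi'(0)\ge\varphi\big((1-\delta)w_i\big).
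$$

If $w_i\ge\omega$, the inequality between the outer terms holds by monotonicity.

Apply this to one index at a time, conditioning on the other weights, to replace each $\hat w_i$ by $(1-\delta)w_i$. By (7), $M+(1-\delta)B=(1-\delta)G+\delta M\ge G/2-\delta h$ on $\mathcal Z$. Therefore

$$
\mathbb E\Psi(\hat G+\rho)\ge\Psi\big(M+(1-\delta)B+\rho\big)\ge\Psi(G/2)-\delta h. \tag{10}
$$

For a bound in the other direction, let $\hat z$ minimize $\hat G$ over $\mathcal Z$. The map $z\mapsto(z+\hat z)/2$ sends $\mathcal Z$ into itself and has Jacobian at least $2^{-d}$. By convexity,

$$
\int_{\mathcal Z}e^{-\eta\hat G}\ge2^{-d}e^{-\eta\hat v/2}\int_{\mathcal Z}e^{-\eta\hat G/2}.
$$

Now use $\rho\le d/(2\eta)$ on $\mathcal Z$, and Jensen's inequality $\mathbb E\Psi(\hat G/2)\le\Psi(G/2)$. We obtain

$$
\mathbb E\Psi(\hat G+\rho)\le\frac{\mathbb E\hat v}2+\Psi(G/2)+\frac{(1/2+\log2)d}\eta. \tag{11}
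$$

Comparing (10) and (11) gives $-\mathbb E\hat v\le2\delta h+20\omega\sqrt d/\delta$. The choice $\delta=\min\{1/2,(\omega\sqrt d/h)^{1/2}\}$ yields

$$
-\mathbb E\hat v\le22\,(h\omega\sqrt d)^{1/2}+44\,\omega\sqrt d. \tag{12}
$$

Combine (8) with (9) if $L\le\sqrt d$, and with (12) otherwise. ∎

**Proof of Theorem 2.** Apply Lemma 2 to the empirical distribution of the normalized costs. With probability at least $0.99$, Step 1 of Algorithm 2 changes every value in (1) by at most $\epsilon/12$. Condition on the retained data, whose size satisfies $n'\le\min\{n,C\ell/\epsilon^2\}$.

*Accuracy.* Fix an ordering and a grid point $t^*$. Let $(H_k,t_k)$, $0\le k\le J$, be the arguments along the recursion path that ends at $t^*$. Define

$$
r_k=\min_{\mathcal Z}(H_k+F_{t^*}-F_{t_k}).
$$

Then $r_0=v(t^*)$ and $r_J=\hat v(t^*)$. Whichever branch the path takes,

$$r_{k+1}=\min_{\mathcal Z}(\hat H_k+F_{t^*}-F_{t_k}).$$

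The function $F_{t^*}-F_{t_k}$ is convex and nonrandom, and its absolute value on $\mathcal Z$ is at most $2^{-k}$. Apply Proposition 4 conditionally on $H_k$, with $h=2^{1-k}$ and $\omega=2^k/N$. Summing over $k$,

$$
\mathbb E|\hat v(t^*)-v(t^*)|\le34J\sqrt{\lambda/N}+44\lambda2^J/N\le\epsilon/96,
$$

when the constant in $N$ is large enough.

By Markov's inequality, one run errs by more than $\epsilon/24$ with probability at most $1/4$. Hoeffding's inequality and a union bound then show that all $2p2^J$ medians are within $\epsilon/24$, with probability at least $0.99$.

The function $v$ is 1-Lipschitz, so rounding to the grid adds at most $2^{-J}\le\epsilon/24$. Each of the three values in (1) is therefore estimated to within $\epsilon/6$, and each gain to within $\epsilon/2$.

*Work.* Thinning preserves each weight in expectation, so the expected total weight in $H_k$ is $t_k\le1$. The thinned function $\hat H_k$ thus involves at most $N2^{-k}$ observations on average. The block added to a right child involves at most $n'2^{-k-1}+2$ observations.

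There are $2^{k+1}$ problems at depth $k+1$, so their expected total work is at most $2N+n'+2^{k+2}$. Summing over depths bounds the expected work of one scan by $C\ell^3\lambda/\epsilon^2$.

A scan also makes fewer than $2^{J+1}$ calls, each involving at most $n'$ observations. So its work never exceeds $C\min\{\ell/\epsilon^3,n/\epsilon\}$. Together, these two bounds give expected work at most $C\ell^3\Lambda/\epsilon^2$ per scan.

There are $O(p\ell)$ scans and one normalization call. This gives at most $C\ell p/\epsilon$ calls and expected work at most $C\ell^4p\Lambda/\epsilon^2$. Stopping at ten times this bound adds at most $0.1$ to the failure probability, which remains below $1/5$. ∎

### B.3. Proofs for Section 5

**Proof of Corollary 1.** Subtracting $c(0;Y)$ from the costs changes neither population nor empirical gains. By Lemma 2, with probability at least $0.99$, all empirical gains are within $\epsilon_n/4$ of their population values.

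Run Algorithm 2 with $\epsilon=\epsilon_n/2$. With probability at least $0.79$, its output has population gain within $\epsilon_n$ of the supremum. Since $\min\{1/\epsilon,n\epsilon\}\le\sqrt n$, Theorem 2 gives the work bound in part 1.

For part 2, the stated conditions imply those of Theorem 1 with $\epsilon=\epsilon_n$ and $\gamma=1/2$. Take the uniform distribution on the observations of a hard instance. Its population gains equal the gains of that instance.

We can simulate an i.i.d. sample by drawing indices, and answer calls with no additional work by merging repeated indices. A method that succeeds for every distribution therefore succeeds on the hard instances. Theorem 1 applies, and $\Lambda=\min\{L,\sqrt d,1/\epsilon_n\}$ because $n\epsilon_n\ge1/\epsilon_n$. Substituting $\epsilon_n$ gives the claim. ∎
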